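# Efficient Pure Exploration for Combinatorial Semi-Bandits with Correlated Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial semi-bandit, an agent plays feasible sets of arms and sees the reward of every arm it plays. We study fixed-confidence pure exploration when the action set is accessed by linear maximization. For independent arms, Jourdan, Mutný, Kirschner and Krause (2021) reach the optimal sample complexity $T^*\ln(1/\delta)$ asymptotically, with a remainder that grows with the number of actions. They ask how much of this efficiency survives correlation.

We answer this question for Gaussian rewards with known covariance. If the correlation matrix has condition number $\kappa$, the worst-case price of a linear oracle is exactly a factor $(\kappa+1)^2/(4\kappa)$ for best-arm identification, and exactly $\kappa$ for general answer sets. Beating the first factor is NP-hard for paths in a graph.

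The upper bounds follow from one finite-time theorem in which the number of actions does not appear. For independent arms it uses one oracle call per round and attains the optimal leading term, together with the best possible worst-case constant in the second-order term.

## 1 Introduction

In a multi-armed bandit, an agent learns about unknown reward distributions by sampling them sequentially. In the combinatorial version, each decision is a feasible set of arms, such as a batch, a spanning tree or a route. Under *semi-bandit* feedback, all rewards in that set are revealed. There are usually too many feasible sets to list, so they are accessed through an oracle that maximizes a linear objective.

We consider *fixed-confidence pure exploration*. The agent must find the best member of an answer set $\mathcal I$, with error probability at most $\delta$, by playing as few actions from $\mathcal A$ as possible. About $T^*\ln(1/\delta)$ rounds are necessary, where $T^*$ is the characteristic time of the instance.

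The main theorem of Jourdan et al. (2021) shows that their CombGame algorithm matches this bound as $\delta\to0$, with one oracle call per round. It has two limitations. First, its remainder contains terms proportional to $|\mathcal A|^2$ and to $|\mathcal I|$, so the leading term may dominate only after exponentially many rounds. Second, the arms must be independent, whereas the links of a route or the items of a batch often share noise. Their conclusion observes that correlation makes the required oracle nonlinear, and leaves open how far efficiency can be preserved.

**Contributions** Write $L=\ln(1/\delta)$ and $H=2+\ln|\mathcal I|$.

1. We give a meta-algorithm, FairGame, whose sample complexity is $\alpha T^*\big(L+(2+\epsilon)\sqrt{LH}\big)$ plus explicit terms that are linear in $T^*$ or in the number of arms, up to $H$ and logarithms (Theorem 3). For independent arms $\alpha=1$, and the constant $2$ cannot be lowered (Theorem 1).
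2. For correlated arms, at most two linear oracle calls per round give $\alpha=(\kappa+1)^2/(4\kappa)$ for best-arm identification and $\alpha=\kappa$ for general answer sets.
3. Both factors are optimal, even with exponentially many calls (Theorem 4). The first remains optimal for explicitly given graphs, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 5).

### 1.1 Related Work

Garivier and Kaufmann (2016) attained the characteristic time for best-arm identification. Finite-time bounds for asymptotically optimal rules appear in Degenne et al. (2019) and Poiani et al. (2025), with remainders polynomial in the number of actions.

For semi-bandits with independent arms and $\mathcal I=\mathcal A$, Tzeng et al. (2023) state asymptotic optimality together with a remainder polynomial in the problem parameters. In the same setting, Wagenmaker et al. (2021) obtain a Gaussian-width bound that loses constant and logarithmic factors in the leading term. Both works also access the answers by an oracle, whereas we enumerate answers or their neighbors, as CombGame does. Neither treats correlation or the second-order constant.

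Correlated semi-bandits have been studied for regret (Degenne and Perchet, 2016; Perrault et al., 2020). Saad et al. (2023) adapt to an unknown covariance when any subset may be queried and each arm is charged. Our design problem resembles that of multilevel linear estimators (Schaden and Ullmann, 2020). Its hardness is related to that of subset selection in regression (Das and Kempe, 2008).

Several of our ingredients are known.

- Letting nature move first is an option in Degenne et al. (2019).
- Finding a candidate and then verifying it follows Karnin (2016) and Chen et al. (2017). Our search is a soft form of median elimination (Even-Dar et al., 2006).
- Our sampling rule applies Wynn's (1970) greedy method to the proportional fairness objective (Kelly et al., 1998). For two independent arms, its scores are closely related to information-directed selection (Qin and You, 2023).
- Summing standardized batch statistics is the inverse normal method of adaptive trials (Lehmacher and Wassmer, 1999).
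- Dragalin et al. (2000) showed that tied alternatives produce a $\sqrt L$ term in sequential testing.
- Hiding a random set from an oracle is a standard device (Svitkina and Fleischer, 2011). The symmetric coloring game behind Theorem 5 is the one used by Feige et al. (2002).

## 2 Preliminaries

### 2.1 Problem Formulation

There are $d$ arms, an action set $\mathcal A\subset2^{[d]}$ that covers every arm, and an answer set $\mathcal I\subset2^{[d]}$ of size $n\ge2$. The reward vectors $Y_t\sim\mathcal N(\mu,\Sigma)$ are independent across rounds. The covariance $\Sigma\succ0$ is known and $\mu\in\mathbb R^d$ is unknown. In round $t$ the agent plays $A_t\in\mathcal A$ and observes $(Y_{t,a})_{a\in A_t}$.

The correct answer $I^*=\arg\max_{I\in\mathcal I}\langle\mathbf 1_I,\mu\rangle$ is assumed unique. Put $c_{IJ}=\mathbf 1_I-\mathbf 1_J$ and $\Delta_J=\langle c_{I^*J},\mu\rangle$. In *best-arm identification* (BAI), the answers are the singletons. A *linear oracle* maps $u\in\mathbb R^d$ to a maximizer of $\langle\mathbf 1_A,u\rangle$ over $\mathcal A$.

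Let $D$ be the diagonal part of $\Sigma$. Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $D^{-1/2}\Sigma D^{-1/2}$, and put $\kappa=\lambda_+/\lambda_-$. Independent arms have $\kappa=1$.

**Policies** A strategy consists of a possibly randomized sampling rule, a stopping time $\tau$ and a recommendation $\hat I$. It is *$\delta$-PAC* if $\mathbb P(\tau=\infty\text{ or }\hat I\ne I^*)\le\delta$ for every $\mu$ with a unique correct answer. Its sample complexity is $\mathbb E\tau$.

### 2.2 Sample Complexity Lower Bound

For $S\subset[d]$, let $V_S$ be the matrix $(\Sigma_{SS})^{-1}$ padded with zeros. Shifting $\mu$ by $x$ changes the law of the feedback of action $A$ by $x^\top V_Ax/2$ in KL divergence. For $N\in\mathbb R_+^{\mathcal A}$ put $V_N=\sum_AN_AV_A$, and let $\mathcal W$ be the probability simplex over $\mathcal A$. Define

$$F_{IJ}(N)=\min_{\langle c_{IJ},x\rangle=1}x^\top V_Nx,\qquad \frac1{T^*}=\max_{w\in\mathcal W}\ \min_{J\ne I^*}\frac{\Delta_J^2F_{I^*J}(w)}2. \tag{1}$$

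The standard change of measure gives $\mathbb E\tau\ge T^*\ln(1/(2.4\delta))$ for every $\delta$-PAC strategy (Garivier and Kaufmann, 2016). For diagonal $\Sigma$, the time $T^*$ is the quantity $D_\nu^{-1}$ of Jourdan et al. (2021) with parameter set $\mathbb R^d$. Semi-bandit feedback can also force a second term.

**Theorem 1.** *Fix $\epsilon\in(0,1)$. Let $d$ be large enough given $\epsilon$, and $\delta$ small enough given $d$ and $\epsilon$. For every $T\ge1$ there is a BAI instance with $d$ independent arms and $T^*=T$ on which every $\delta$-PAC strategy satisfies*

$$\mathbb E\tau\ge T^*\big(L+(2-\epsilon)\sqrt{L\ln d}\big).$$

## 3 Algorithms

### 3.1 Game Approach

Equation (1) is a game between an agent who allocates samples and an opponent who picks the challenger $J$. In our version the opponent moves first and plays exponential weights $p$ over the challengers. The agent replies by approximately maximizing $\sum_Jp_J\ln(\Delta_J^2F_{IJ}(w))$, where $I$ is the current leader.

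Because of the logarithm, this reply does not depend on the gaps. The agent therefore needs no estimates of the means, no optimism and no tracking.

To keep the reply tractable, we may compare $I$ and $J$ using only the arms in a *window* $B=B_{IJ}$ that contains the support of $c_{IJ}$. Let

$$V_N^B=\sum_AN_AV_{A\cap B},\qquad G_{IJ}(N)=\min_{x\in\mathbb R^B,\ \langle c_{IJ},x\rangle=1}x^\top V_N^Bx,$$

where $V_N^B$ is viewed as a matrix on $\mathbb R^B$. If it is invertible, then $1/G_{IJ}(N)=c_{IJ}^\top(V_N^B)^{-1}c_{IJ}$. Define $T_G$ as in (1), with $G$ in place of $F$. The windows are chosen in Section 3.3.

### 3.2 FairGame Meta-Algorithm

We first use $d$ oracle calls to find a *cover*: a list of $d$ actions whose $a$-th member contains arm $a$. For $b>0$, let $\hat b$ be the least positive integer with $\hat b\ge b+6d\ln(3\kappa\hat b)$. For a universal constant $C$,

$$\hat b\le b+Cd\ln(2\kappa d+b). \tag{2}$$

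**Sampling rule** All samples are drawn by the following routine. Its inputs are a leader $I$, a positive probability vector $p$ on $\mathcal I\setminus\{I\}$, and a length $b$. The vector $N$ counts the actions of the current batch only, and $x_J=(V_N^{B_{IJ}})^{-1}c_{IJ}$.

> **Batch$(I,p,b)$**
> 1. Play the cover.
> 2. In each of the next $\hat b-d$ rounds, play an action maximizing
> $$\operatorname{score}(A)=\sum_{J\ne I}p_J\,G_{IJ}(N)\,x_J^\top V_{A\cap B_{IJ}}x_J.$$
> 3. With the final $N$, return $\hat\Delta_{IJ}=x_J^\top\sum_tV_{A_t\cap B_{IJ}}Y_t$ and $s_J=G_{IJ}(N)^{-1/2}$ for each $J\ne I$.

The actions of a batch do not depend on its rewards, and $V_S\Sigma V_S=V_S$. Hence, given the past and the inputs,

$$\big(\hat\Delta_{IJ}-(\Delta_J-\Delta_I)\big)/s_J\quad\text{is centered and 1-sub-Gaussian.} \tag{3}$$

The opponent accumulates the standardized estimates.

> **Duel$(I,b,\eta)$.** Start from $S_{0,J}=0$. At step $k$, run Batch$(I,p,b)$ with $p_J\propto e^{-\eta S_{k-1,J}}$. Set $S_{k,J}=S_{k-1,J}+\hat\Delta_{IJ}/s_J$ and $\underline S_k=\min_{J\ne I}S_{k,J}$.

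**Candidate answer** A second run of exponential weights finds the leader.

> **Search$(b,K)$.** Start with $p$ uniform on $\mathcal I$ and repeat $K$ times:
> 1. Draw $I\sim p$. Run Batch$(I,p',b)$, where $p'$ is $p$ conditioned on $\mathcal I\setminus\{I\}$.
> 2. Put $Q_J=\hat\Delta_{IJ}-4s_J$ for $J\ne I$, and $Q_I=0$. Define
> $$\operatorname{loss}_J=\mathbf 1\{Q_J>0\}+p\{J':Q_{J'}<Q_J\}+\tfrac12\,p\{J':Q_{J'}=Q_J\}.$$
> 3. Multiply each $p_J$ by $\exp\big(-\sqrt{2\ln(n)/K}\,\operatorname{loss}_J\big)$ and normalize.
>
> Return the answer with the largest average weight over the $K$ steps.

**Stopping and recommendation rules** Fix $\epsilon\in(0,1/100]$. Epoch $r$ works with a guess $U_r$ of the characteristic time. With $z_r=L+H+3+2\ln r$, set

$$U_r=\frac{(1+\epsilon)^{r-1}}{L+H},\qquad \ell_r=z_r+\ln z_r,\qquad \gamma_r=\frac1{10\ell_r},\qquad \Lambda_r=\ln\frac n{\gamma_r},\qquad \theta_r=\sqrt{\frac H{\ell_r}}.$$

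Let $b_r$ be the least integer $b\ge400U_r/\epsilon$ with $\hat b\le(1+\epsilon)b$. Put $m_r=\sqrt{2b_r/U_r}$ and $b_r'=U_r/(4\theta_r)$.

> **FairGame.** For $r=1,2,\dots$:
> 1. *Search.* Let $I_r=$ Search$(b_r,\lceil1000\Lambda_r\rceil)$.
> 2. *Pilot.* Run $k=\lceil\Lambda_r/\epsilon\rceil$ steps of Duel$(I_r,b_r,1/m_r)$. If $\underline S_k<(1-2\epsilon)km_r$, go to the next epoch.
> 3. *Test.* Run a fresh Duel$(I_r,b_r',\sqrt{\theta_r/2})$ for at most $\lceil55\sqrt{\ell_rH}\rceil$ steps. Stop and recommend $I_r$ at the first step $k$ with $\underline S_k\ge\sqrt{2k\ell_r}$.

**Theorem 2.** *Each instance of FairGame defined in Section 3.3 is $\delta$-PAC.*

### 3.3 Instances of the Meta-Algorithm

**Full** Take $B_{IJ}=[d]$. The score is $\operatorname{Tr}(V_AM)$ with $M=\sum_Jp_JG_{IJ}(N)x_Jx_J^\top$. For independent arms it equals $\sum_{a\in A}M_{aa}/\Sigma_{aa}$, so one linear call maximizes it.

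**Diagonal** Run Full with $\Sigma$ replaced by the diagonal matrix $\lambda_+D\succeq\Sigma$.

**Pairwise** For BAI, take $B_{IJ}=I\cup J$. Suppose the leader is arm $i$. Once we fix whether $i\in A$, the term of challenger $j$ depends only on whether $j\in A$. The score is thus affine in $\mathbf 1_A$ on each of the two classes of actions. Giving arm $i$ a large positive or negative cost makes the oracle maximize over either class, if it is nonempty. We keep the output with the higher score.

The loss from pairwise windows is controlled by a canonical correlation. Let $\rho<1$ be the largest correlation between a linear combination of at most two arms of an action and a linear combination of the other arms of that action. Put $\rho=0$ if there are no such combinations.

**Lemma 1.** *Pairwise windows satisfy $F_{IJ}\le G_{IJ}/(1-\rho^2)$. Moreover, $1/(1-\rho^2)\le(\kappa+1)^2/(4\kappa)$.*

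| Instance | Arms | Answers | Oracle calls per round | Cost of forming the score | Factor $\alpha$ |
|---|---|---|---|---|---|
| Full | independent | any | 1 linear | $O(nd)$; $O(d)$ for BAI | $1$ |
| Pairwise | correlated | BAI | 2 linear | $O(d)$ | $\frac1{1-\rho^2}\le\frac{(\kappa+1)^2}{4\kappa}$ |
| Diagonal | correlated | any | 1 linear | $O(nd)$ | $\kappa$ |
| Full | correlated | any | 1 to $\arg\max_A\operatorname{Tr}(V_AM)$ | $O(nd^2+d^3)$ | $1$ |

*Table 1: The instances of FairGame.*

## 4 Sample Complexity Upper Bound

### 4.1 Finite-time Upper Bound

**Theorem 3.** *Let $\alpha$ be as in Table 1, and put*

$$H'=H+\ln(1+L)+\ln\ln(e+\alpha T^*),\qquad g=\ln(2\kappa d+T^*+L).$$

*For every problem instance and every $\delta\in(0,1)$, FairGame satisfies*

$$\mathbb E\tau\ \le\ \alpha T^*\Big(L+(2+\epsilon)\sqrt{LH}+C_\epsilon H'\Big)+C_\epsilon\,dg\Big(\sqrt{LH}+gH'\Big),$$

*where $C_\epsilon$ depends only on $\epsilon$. In particular, Full is asymptotically optimal.*

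The bound depends on $\mathcal A$ and $\mu$ only through $T^*$ and $\alpha$, and it needs no bound on the means. Its last term is the cost of playing whole actions and of the covers.

For independent arms, the theorem keeps the leading term and the single call per round of CombGame. It removes $|\mathcal A|^2$ from the remainder and replaces $|\mathcal I|$ by its logarithm. On the instances of Theorem 1 with $T^*=L\to\infty$, it gives

$$\mathbb E\tau/T^*\le L+(2+\epsilon)\sqrt{L(2+\ln d)}+o(\sqrt L).$$

So no strategy satisfies Theorem 3 with a smaller constant in place of $2$.

The proof uses the rewards only through (3). Theorems 2 and 3 therefore hold whenever $\mathbb Ee^{\langle u,Y_t-\mu\rangle}\le e^{u^\top\Sigma u/2}$ for all $u$, with $T^*$ still defined by (1).

**Proof Scheme** First, the greedy batch is proportionally fair against every allocation at once.

**Lemma 2.** *Let $N$ be the final count vector of Batch$(I,p,b)$. For all $w\in\mathcal W$ and $y\ge0$,*

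$$\sum_{J\ne I}p_J\ln\Big(1+\frac{yG_{IJ}(w)}{G_{IJ}(N)}\Big)\le\ln\frac{2(\hat b+y)}{\hat b+b}.$$

Combining this with exponential weights gives the central step. The evidence against the worst challenger obeys the same bound that a union bound would give if the optimal allocation were known.

**Lemma 3.** *Let $T\ge T_G$, $m=\sqrt{2b/T}$ and $0<\eta\le1/m$. In Duel$(I^*,b,\eta)$ there is a random variable $X\ge0$, with $\mathbb P(X\ge x)\le e^{-x}$ for all $x\ge0$, such that for all $k$*

$$\underline S_k\ge k\Big(m-\frac\eta2\Big)-\frac{\ln n+X}\eta.$$

With $\xi=\eta/m$, a test then takes about $T(\ell_r+\xi\ell_r+H/\xi)$ rounds. Balancing the last two terms gives $2\sqrt{\ell_rH}$. The pilot ensures that tests are rarely started with a wrong leader or with a guess that is too small. The search finds $I^*$ in $O(\Lambda_r)$ batches once $U_r\ge\alpha T^*$.

## 5 The Price of a Linear Oracle

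An *oracle strategy* knows $d$, $\Sigma$, $\mathcal I$ and $\delta$, and accesses $\mathcal A$ only through a linear oracle. It must be $\delta$-PAC and play only feasible actions, for every action set and every tie-breaking rule. Its computation is otherwise unrestricted.

**Theorem 4.** *Fix $\kappa>1$ and $\epsilon\in(0,1)$. Consider either BAI with $\alpha=(\kappa+1)^2/(4\kappa)$, or problems with two answers and $\alpha=\kappa$. There is $c>0$ such that the following holds for infinitely many $d$ and all $\delta$ with $1/c\le L\le e^{cd}$. Every oracle strategy making at most $e^{cd}$ calls per round has*

$$\mathbb E\tau\ge(1-\epsilon)\,\alpha T^*L$$

*on some instance with $d$ arms, condition number $\kappa$ and $c\le T^*\le1/c$.*

On these instances, Theorem 3 gives $\mathbb E\tau\le(1+o(1))\alpha T^*L$ as soon as $L\ge d^3$ and $d\to\infty$. Both factors are therefore exact. Some cap on $L$ is unavoidable, because an exponentially long run can list $\mathcal A$.

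Weak correlation affects the two problems differently. For $\kappa=1+u$, the relative loss is $u$ for general answers but at most $u^2/4$ for BAI.

The BAI threshold persists when the action set is given explicitly.

**Theorem 5.** *Fix a rational $\kappa>1$, a positive $\alpha'<(\kappa+1)^2/(4\kappa)$ and $\beta<1$. Consider BAI where the arms are the edges of a given directed acyclic graph, the actions are its source–sink paths, and $\Sigma$ has unit diagonal and condition number $\kappa$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no $\delta$-PAC strategy has both of the following properties:*

1. *its first $t$ rounds take time polynomial in $t$, $L$ and the input size;*
2. *$\mathbb E\tau\le\alpha'T^*L+\operatorname{poly}(d)L^\beta$ whenever $L\ge1$ and $\mu$ is a coordinate vector.*

## 6 Conclusion

We determined the worst-case cost of a linear oracle under correlation, using a finite-time bound whose first two constants are sharp for independent Gaussian arms.

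The result has limits. For non-Gaussian exponential families, our leading term is the Gaussian characteristic time, while Jourdan et al. (2021) attain the KL-based one for independent arms. The covariance must be known, and the answers or their neighbors must be enumerable. Finally, $C_\epsilon$ is large, and we make no claim about empirical performance.

## Appendix A. Notation and Outline

The letter $C$ denotes universal constants and $C_\epsilon$ denotes constants that depend only on $\epsilon$. Both may change between lines. Coordinate vectors are written $e_a$ or $e_A$. Statements about a subroutine are conditional on the history at its start.

Appendix B proves Theorem 1, and Appendix C proves Theorem 2. Appendix D proves Lemmas 1–3. Appendix E proves Theorem 3, and Appendix F proves Theorems 4 and 5.

## Appendix B. Proof of Theorem 1

Let $\zeta=\epsilon/4$ and $v=\sqrt{2/T}$. Take $\mathcal A=\{[d]\}$, $\mu=ve_1$ and $\Sigma=\operatorname{diag}(\zeta,1-\zeta,\dots,1-\zeta)$. Each difference $Y_{t,1}-Y_{t,j}$ has variance one, so $T^*=T$. We may assume $\mathbb E\tau<\infty$.

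For $j\ge2$, let $W_j(t)=\sum_{s\le t}(Y_{s,j}-Y_{s,1}+v)$. Let $\mathbb P_j$ be the law with mean $\mu+v\Sigma(e_j-e_1)$. Its likelihood ratio at time $t$ is $e^{vW_j(t)-t/T}$.

Put $\mathcal E=\{\hat I=\{1\}\}$. Since $\mathbb P_j$ is a limit of instances with best arm $j$, we have $\mathbb P_j(\tau\le t,\mathcal E)\le\delta$ for every $t$. Hence $Z=\frac1{d-1}\sum_{j\ge2}e^{vW_j(\tau)-\tau/T}$ satisfies $\mathbb E[Z\mathbf 1_{\mathcal E}]\le\delta$ and $\mathbb EZ\le1$.

Jensen's inequality on $\mathcal E$ and on its complement gives $\mathbb E[-\ln Z]\ge(1-\delta)L-\ln2\ge L-2$. With $W=\max_jW_j$, we also have $-\ln Z\le\ln d+\tau/T-vW(\tau)$. Therefore

$$\mathbb E\tau/T\ge L-2-\ln d+v\,\mathbb EW(\tau). \tag{4}$$

For fixed $t$ we have $\mathbb EW(t)=a\sqrt t$, where $a$ is $\sqrt{1-\zeta}$ times the expected maximum of $d-1$ independent standard Gaussians. The walks stopped at $\tau$ are bounded in $L^2$, so $\mathbb EW(\tau)\ge\mathbb EW(\tau\wedge t)$ by convexity. The increments between $\tau\wedge t$ and $t$ raise the maximum by at most $a\sqrt t\,\mathbb P(\tau<t)$ in expectation. Thus

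$$\mathbb EW(\tau)\ge a\sqrt t\ \mathbb P(\tau\ge t).$$

Take $t=\lfloor(1-\zeta)TL\rfloor$. Changing measure to $\mathbb P_2$ gives

$$\mathbb P(\tau\le t)\le\delta+\delta e^{t/T+\zeta L/2}+\mathbb P\big(vW_2(t)\le-\zeta L/2\big)\le\delta+e^{-\zeta L/2}+e^{-\zeta^2L/16}.$$

As $L\to\infty$, uniformly in $T\ge1$, the last term of (4) is therefore at least $(1-o(1))a\sqrt{2(1-\zeta)L}$. Finally, $a\sim\sqrt{2(1-\zeta)\ln d}$ as $d\to\infty$, and $2(1-\zeta)>2-\epsilon$. ∎

## Appendix C. Proof of Theorem 2

Property (3) also holds for Diagonal, since $\Sigma\preceq\lambda_+D$.

Suppose $I_r\ne I^*$. The increments of $S_{k,I^*}$ in the test then have negative conditional means. By (3), $\mathbb P(S_{k,I^*}\ge\sqrt{2k\ell_r})\le e^{-\ell_r}$ for each $k$. The test has at most $56\ell_r\le112z_r$ steps, so epoch $r$ errs with probability at most

$$112e^{-z_r}=\frac{112e^{-5}\delta}{nr^2}\le\frac{\delta}{2r^2}.$$

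These bounds sum to less than $\delta$. Almost sure termination follows from Theorem 3. ∎

## Appendix D. Saddle-point Property

### D.1 Proof of Lemma 1

Fix a window $B$ and an action $A$, and let $S=A\cap B$. The $S$-block of $(\Sigma_{AA})^{-1}$ is the inverse of the conditional covariance of $Y_S$ given $Y_{A\setminus S}$. By the definition of $\rho$, that covariance dominates $(1-\rho^2)\Sigma_{SS}$, and no larger constant works for all $A$ and $B$. Hence $x^\top V_Ax\le x^\top V_{A\cap B}x/(1-\rho^2)$ for $x\in\mathbb R^B$. Restricting the minimum in (1) to such $x$ proves the first claim.

The second claim follows from the matrix Kantorovich inequality (Marshall and Olkin, 1990), whose proof we recall. Rescale so that $D=\mathrm{Id}$. For $y\in[\lambda_-,\lambda_+]$,

$$\frac1y\le\frac{\lambda_-+\lambda_+-y}{\lambda_-\lambda_+}\le\frac{(\kappa+1)^2}{4\kappa}\cdot\frac1y.$$

Apply the first inequality to $\Sigma_{AA}$, take the $S$-block, and apply the second to $\Sigma_{SS}$. ∎

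### D.2 Proof of Lemma 2

We drop the index $I$. Each $G_J$ is a minimum of linear functions of $N$, so it is homogeneous and superadditive. Put $\Psi(N)=\prod_JG_J(N)^{p_J}$ and $\Psi^*=\max_{w\in\mathcal W}\Psi(w)>0$.

**One round** Let $N$ be the current count vector and $A$ the greedy action. For any $w\in\mathcal W$, the vector $G_J(N)x_J$ is feasible in the definition of $G_J(w)$. So $G_J(w)\le G_J(N)^2x_J^\top V_w^{B_J}x_J$. With the AM–GM inequality,

$$\operatorname{score}(A)\ge\sum_{A'}w_{A'}\operatorname{score}(A')\ge\sum_Jp_J\frac{G_J(w)}{G_J(N)}\ge\frac{\Psi(w)}{\Psi(N)}.$$

Let $\omega\ge0$ be the least number with $V_{A\cap B_J}\preceq\omega V_N^{B_J}$ for all $J$. Since $(1+u)^{-1}\le1-u/(1+\omega)$ on $[0,\omega]$, we have $(V+M)^{-1}\preceq V^{-1}-V^{-1}MV^{-1}/(1+\omega)$ whenever $0\preceq M\preceq\omega V$. Therefore

$$\frac{G_J(N)}{G_J(N+e_A)}\le1-\frac{G_J(N)\,x_J^\top V_{A\cap B_J}x_J}{1+\omega}.$$

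Using $-\ln(1-u)\ge u$ and then $e^u\ge1+u$,

$$\Psi(N+e_A)\ge\Psi(N)\Big(1+\frac{\operatorname{score}(A)}{1+\omega}\Big)\ge\Psi(N)+\frac{\Psi^*}{1+\omega}\ge\Psi(N)+\Psi^*\big(1-\ln(1+\omega)\big).$$

**Summing over rounds** The term $\ln(1+\omega)$ is at most the one-round increase of $\sum_B\ln\det V_N^B$. The sum is over the distinct windows of $I$, whose sizes total at most $2d$.

For every $S$ we have $\lambda_+^{-1}D_{SS}^{-1}\preceq(\Sigma_{SS})^{-1}\preceq\lambda_-^{-1}D_{SS}^{-1}$. So each action adds to $V_N^B$ at most $\kappa$ times the contribution of the cover. The total increase is thus at most $2d\ln(1+\kappa\hat b)$. At the end of the batch,

$$\Psi(N)\ge\Psi^*\big(\hat b-d-2d\ln(1+\kappa\hat b)\big)\ge\Psi^*\big(\hat b-3d\ln(3\kappa\hat b)\big)\ge\Psi^*\,\frac{\hat b+b}2.$$

By superadditivity, the left side of the lemma is at most $\ln(\Psi(N+yw)/\Psi(N))$. By homogeneity, $\Psi(N+yw)\le(\hat b+y)\Psi^*$. ∎

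### D.3 Proof of Lemma 3

We first show that for $y>0$ and $a\in[0,1]$,

$$e^{a(1-y)}\le1+a\ln\frac{1+y^{-2}}2. \tag{5}$$

By convexity in $a$, it suffices to treat $a=1$. Let $f(y)$ be the right side minus the left. Then $f'(y)=e^{1-y}-2/(y+y^3)$ has the sign of $\phi(y)=1-y+\ln((y+y^3)/2)$.

We have $\phi(1)=0$. The derivative $\phi'(y)=-1+1/y+2y/(1+y^2)$ is positive on $(0,1]$ and decreasing on $[1,\infty)$. So $f$ decreases on $(0,1]$, and on $[1,\infty)$ it first increases and then decreases. Since $f(1)=0$ and $f(\infty)=1-\ln2>0$, inequality (5) holds.

Now consider one step of the duel, with weights $p$ and counts $N$. Write the conditional mean of the increment of $S_{\cdot,J}$ as $my_J=\Delta_J\sqrt{G_{I^*J}(N)}$. Let $w$ attain $T_G$. Since $\Delta_J^2G_{I^*J}(w)\ge2/T$, we have $y_J^{-2}\le bG_{I^*J}(w)/G_{I^*J}(N)$.

Lemma 2 with $y=b$ gives $\sum_Jp_J\ln((1+y_J^{-2})/2)\le0$. By (5) with $a=\eta m$,

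$$\sum_Jp_Je^{-\eta my_J}\le e^{-\eta m}.$$

Together with (3) and $p_J\propto e^{-\eta S_{k-1,J}}$, this shows that

$$M_k=\frac1{n-1}\sum_{J\ne I^*}\exp\Big(-\eta S_{k,J}+k\big(\eta m-\eta^2/2\big)\Big)$$

is a nonnegative supermartingale with $M_0=1$. Take $X=\sup_k\ln M_k$ and apply Ville's inequality. ∎

## Appendix E. Proof of Theorem 3

Replacing $\Sigma$ by $\lambda_+D$ replaces each $V_A$ by a matrix that dominates $V_A/\kappa$. The characteristic time thus grows by at most a factor $\kappa$, and $g$ by at most a factor $2$. Since (3) still holds, the bound for Diagonal follows from the bound for Full.

For Full and Pairwise we have $F_{IJ}\le\alpha G_{IJ}$, and hence $T_G\le\alpha T^*$.

### E.1 Candidate Answer

**Lemma 4.** *If $U_r\ge\alpha T^*$, then $I_r=I^*$ with probability at least $1-\gamma_r$.*

*Proof.* Let $w^*$ attain (1). For all $x$ and $J$, we have $\langle c_{I^*J},x\rangle^2\le\frac12T^*\Delta_J^2\,x^\top V_{w^*}x$. Since $c_{IJ}=c_{I^*J}-c_{I^*I}$, it follows that for $I\ne J$

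$$G_{IJ}(w^*)\ge\frac{F_{IJ}(w^*)}\alpha\ge\frac2{\alpha T^*(\Delta_I+\Delta_J)^2}.$$

Consider one step of the search, with weights $p$ and leader $I\sim p$. Call $J$ *served* if $G_{IJ}(N)\ge\epsilon b_rG_{IJ}(w^*)$. Call it *accurate* if the variable in (3) lies in $[-4,4]$. The leader counts as both.

Lemma 2 with $y=\epsilon b_r$ bounds the $p$-mass of unserved answers by $\ln(1+3\epsilon/2)/\ln2\le0.03$. Each answer is inaccurate with probability at most $2e^{-8}\le0.001$.

Since $b_r\ge400\alpha T^*/\epsilon$, a served $J\ne I$ has $s_J\le(\Delta_I+\Delta_J)/25$. So every served and accurate $J$ satisfies

$$Q_J\ge\Delta_J-\Delta_I-\tfrac8{25}(\Delta_I+\Delta_J).$$

This has two consequences for such $J$:

- if $\Delta_J>2\Delta_I$, then $Q_J>0$;
- if $J\ne I^*$ and $\Delta_I\le2\Delta_J$, then $Q_J>-\Delta_I$.

If $I^*$ is accurate, then $Q_{I^*}\le-\Delta_I\le0$, whether or not it is served.

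Let $\beta$ be the probability that $\Delta_J>2\Delta_I$ for independent $I,J\sim p$. By symmetry, it is also the probability that $\Delta_I>2\Delta_J$. The rank part of the loss always has $p$-average $1/2$. Conditionally on $p$, we obtain

$$\mathbb E\langle p,\operatorname{loss}\rangle\ge\tfrac12+\beta-0.031,\qquad \mathbb E\operatorname{loss}_{I^*}\le\tfrac12p_{I^*}+\beta+0.031+0.002.$$

Thus $\langle p,\operatorname{loss}\rangle-\operatorname{loss}_{I^*}$ lies in $[-2,2]$ and has conditional mean at least $(1-p_{I^*})/2-0.064$.

For losses in $[0,2]$, exponential weights with our rate has regret at most $\sqrt{2K\ln n}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Let $\bar p$ be the average weight of $I^*$. By the Azuma–Hoeffding inequality, with probability at least $1-\gamma_r$,

$$\frac{1-\bar p}2-0.064\le\frac{\sqrt{2\ln n}+\sqrt{8\ln(1/\gamma_r)}}{\sqrt K}\le\sqrt{\frac{10\Lambda_r}K}\le0.1.$$

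Then $\bar p>1/2$, so the search returns $I^*$. ∎

### E.2 Pilot and Test

Call epoch $r$ *good* if $I_r=I^*$ and $U_r\ge(1-7\epsilon)T_G$. In this subsection we drop the index $r$.

**Lemma 5.** *If the leader is $I^*$ and $U\ge T_G$, the pilot passes with probability at least $1-\gamma$. If the epoch is not good, it passes with probability at most $\gamma$.*

*Proof.* The pilot has $m^2\ge800/\epsilon$ and $k\ge\Lambda/\epsilon$. In the first case, Lemma 3 with $T=U$ shows that with probability at least $1-\gamma$,

$$\underline S_k\ge km\Big(1-\frac1{2m^2}-\frac\Lambda k\Big)\ge(1-2\epsilon)km.$$

For the second case, use (3) and a union bound. With probability at least $1-\gamma$, each $S_{k,J}$ exceeds the sum of the conditional means of its increments by at most $\sqrt{2k\Lambda}\le\epsilon km$. It suffices to find a $J$ for which that sum is below $(1-3\epsilon)km$.

If the leader is wrong, take $J=I^*$. Otherwise $U<(1-7\epsilon)T_G$. Let $N_1,\dots,N_k$ be the count vectors of the batches. By the definition of $T_G$, some $J$ has $\Delta_J^2G_{I^*J}(\sum_iN_i)\le2k\hat b/T_G$. By Cauchy–Schwarz and superadditivity,

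$$\sum_i\Delta_J\sqrt{G_{I^*J}(N_i)}\le k\sqrt{\frac{2\hat b}{T_G}}\le km\sqrt{(1+\epsilon)(1-7\epsilon)}<(1-3\epsilon)km.\qquad∎$$

**Lemma 6.** *Suppose the leader is $I^*$, $T\ge T_G$ and $y=U/T\in[1-7\epsilon,1+\epsilon]$. The test ends the algorithm with probability at least $1-\gamma$. Its expected number of rounds is at most*

$$T\big(\ell+(2+\epsilon)\sqrt{\ell H}+CH\big)+Cd\sqrt{\ell H}\,\ln(2\kappa d+b').$$

*Proof.* Apply Lemma 3 with $m=\sqrt{2b'/T}=\sqrt{y/(2\theta)}$ and $\eta=\sqrt{\theta/2}$. This is allowed because $\eta m=\sqrt y/2\le1$. Put $\xi=\eta/m=\theta/\sqrt y\le1.04$ and $m'=m(1-\xi/2)\ge0.48m$.

If the test does not stop at step $k$, then

$$km'-\frac{\ln n+X}\eta<\sqrt{2k\ell}\le\frac{km'}2+\frac\ell{m'}.$$

Consequently

$$k<k^*:=\frac{2\ell}{m'^2}+\frac{2(\ln n+X)}{\eta m'}\le19\sqrt{\ell H}+9(\ln n+X)\le28\sqrt{\ell H}+9X.$$

Failing to stop within the allowed steps requires $X>3\sqrt{\ell H}\ge3\sqrt{2\ell}$. Using $e^u\ge u^3/6$, this has probability at most $1/(10\ell)=\gamma$.

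The test uses at most $k^*+1$ batches, and $\mathbb EX\le1$. Since $b'=m^2T/2\le T/\xi$,

$$b'\,\mathbb E[k^*+1]\le T\Big(\frac\ell{(1-\xi/2)^2}+\frac H{\xi(1-\xi/2)}\Big)\le T\Big(\ell+\xi\ell+\frac H\xi+C(\xi^2\ell+H)\Big).$$

Here $\xi^2\ell=H/y$, and

$$\xi\ell+H/\xi=(y^{1/2}+y^{-1/2})\sqrt{\ell H}\le(2+51\epsilon^2)\sqrt{\ell H}\le(2+\epsilon)\sqrt{\ell H}.$$

By (2), each batch takes at most $Cd\ln(2\kappa d+b')$ further rounds, and $\mathbb E[k^*+1]\le C\sqrt{\ell H}$. ∎

### E.3 Stopping Time Upper Bound

Let $\bar T=\max\{\alpha T^*,U_1\}$. Let $r^*$ be the first epoch with $U_r\ge\bar T$, and put $\ell_*=\ell_{r^*}$. Then $U_{r^*}\le(1+\epsilon)\bar T$ and $r^*\le2+\ln(\bar T(L+H))/\ln(1+\epsilon)$. Since $\alpha\le\kappa$ and $H\le d+2$, we get

$$r^*\le C_\epsilon g,\qquad \ell_*\le L+C_\epsilon H',\qquad \Lambda_{r^*}\le C_\epsilon H',\qquad \ln(2\kappa d+b'_{r^*})\le C_\epsilon g.$$

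By (2), $b_r\le C_\epsilon(U_r+d\ln(2\kappa d))$. So the search and pilot of epoch $r$ take at most $C_\epsilon\Lambda_r(U_r+d\ln(2\kappa d))$ rounds. Its test takes at most $C\ell_r(U_r+d\ln(2\kappa d+b_r'))$ rounds. We split $\mathbb E\tau$ into four parts.

**Searches and pilots up to $r^*$** The guesses grow geometrically, so these cost at most $C_\epsilon H'(\bar T+dg^2)$.

**Tests in epochs $r\le r^*$ that are not good** By Lemma 5, such a test starts with probability at most $1/(10\ell_r)$. The total expected cost is at most $C_\epsilon\sum_{r\le r^*}(U_r+dg)\le C_\epsilon(\bar T+dg^2)$.

**Tests in good epochs $r\le r^*$** Lemma 6 applies with $T=\min\{\bar T,U_r/(1-7\epsilon)\}$. Each such test ends the algorithm with conditional probability at least $1-\gamma_1$. Their expected number is therefore at most $1/(1-\gamma_1)\le1+1/\ell_1$. Since $\ell_*/\ell_1\le C_\epsilon H'$, their total expected cost is at most

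$$\bar T\big(\ell_*+(2+\epsilon)\sqrt{\ell_*H}+C_\epsilon H'\big)+C_\epsilon dg\sqrt{\ell_*H}.$$

**Later epochs** Apply Lemmas 4–6, with $T=U_r$ in Lemma 6. Each epoch $r\ge r^*$ is the last with conditional probability at least $1-3\gamma_r\ge0.9$. For $j\ge1$, epoch $r^*+j$ is thus reached with probability at most $3\gamma_{r^*}10^{1-j}$.

That epoch lasts at most $C_\epsilon2^j\ell_*(\bar T+dg)$ rounds. Indeed, $\Lambda_r\le C\ell_r$, the guess grows by a factor at most $1.01^j$, and $\ell_r$ and $\ln(2\kappa d+b_r')$ grow by factors $O(1+j)$. These epochs contribute at most $C_\epsilon(\bar T+dg)$.

Add the four parts and use $\sqrt{\ell_*H}\le\sqrt{LH}+C_\epsilon H'$. This gives the theorem with $\bar T$ in place of the prefactor $\alpha T^*$. If $\bar T=1/(L+H)$, the first term is at most $C_\epsilon H'$ and is absorbed by the second. ∎

**Remark (large answer sets)** For independent arms it is enough to have a linear oracle for $\mathcal I$ and to list the neighbors of the leader in the polytope $\operatorname{conv}\{\mathbf 1_I\}$.

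Restrict Duel and the definition of $T_G$ to these neighbors. The proofs are unchanged, with a better neighbor of a wrong leader in the role of $I^*$. Replace Search by $\lceil U_r\Lambda_r\rceil$ repetitions of the cover, and return the empirically best answer. Then $V_N\succeq U_r\Lambda_rV_{w^*}$, so for $U_r\ge T^*$ this errs with probability at most $ne^{-\Lambda_r}=\gamma_r$. Theorem 3 then holds with $C_\epsilon dH'$ in place of $C_\epsilon H'$ in its first term.

## Appendix F. Proofs of Theorems 4 and 5

### F.1 Technical Arguments

**Lemma 7.** *Let $0<T_0\le T^*$, $\zeta\in(0,1)$, $L\ge2/\zeta$ and $t=\lceil T_0L/\zeta\rceil$. Every $\delta$-PAC strategy has $\mathbb E[\tau\wedge t]\ge(1-2\zeta)T_0L$.*

*Proof.* The claim is clear if $\mathbb P(\tau>t)\ge\zeta$. Otherwise the event $\mathcal E=\{\tau\le t,\hat I=I^*\}$ has probability at least $1-\zeta-\delta$. It has probability at most $\delta$ under any mean $\mu'$ with a different correct answer.

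We apply Lemma 1 of Kaufmann et al. (2016), viewing each action as an arm. It bounds the expected information collected up to a stopping time from below by the binary KL divergence between the two probabilities of an event. With $N$ the counts at time $\tau\wedge t$, it gives

$$\tfrac12(\mu-\mu')^\top V_{\mathbb EN}(\mu-\mu')\ge(1-\zeta-\delta)L-\ln2\ge(1-2\zeta)L.$$

By (1), the infimum of the left side over $\mu'$ is at most $\mathbb E[\tau\wedge t]/T^*$. ∎

**The paired instance** Put $\rho=(\kappa-1)/(\kappa+1)$ and $\alpha=1/(1-\rho^2)=(\kappa+1)^2/(4\kappa)$. Take an arm $0$, *targets* $j\in[qk]$, and a *control* $j'$ for each target. All variances are one. The arms $j$ and $j'$ have correlation $\rho$, and all other correlations vanish, so the condition number is $\kappa$. The task is BAI with $\mu=e_0$.

**Lemma 8.** *In the paired instance:*

*(a) If every action contains at most $k$ targets and at most $\gamma k$ pairs $\{j,j'\}$, then $T^*\ge2q/(1+\gamma\alpha)$.*

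*(b) Suppose some $w\in\mathcal W$ observes each pair jointly with probability at least $1/q_1$, and observes arm $0$ and each control with probability at least $1/q_2$. Then $T^*\le2(q_1/\alpha+2q_2)$.*

*Proof.* (a) The entry $(V_A)_{jj}$ equals $\alpha$ if $j,j'\in A$, equals $1$ if $j\in A$ and $j'\notin A$, and is zero otherwise. For any $w$, some target therefore has $(V_w)_{jj}\le(1+\gamma\alpha)/q$. Take $x=-e_j$ in (1).

(b) A jointly observed pair contributes $x_{j'}^2+\alpha(x_j-\rho x_{j'})^2$ to $x^\top V_Ax$. Hence

$$x^\top V_wx\ge\frac{x_0^2+x_{j'}^2}{q_2}+\frac{\alpha(x_j-\rho x_{j'})^2}{q_1}.$$

By Cauchy–Schwarz, both $(x_0-x_j)^2$ and $(x_0-x_{j'})^2$ are at most $(q_1/\alpha+2q_2)\,x^\top V_wx$. ∎

We also use Hoeffding's (1963) inequality for sampling without replacement. A sum of $k$ draws from a population with values in $[0,h]$ exceeds its mean by $x$ with probability at most $e^{-2x^2/(kh^2)}$.

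### F.2 Proof of Theorem 4

For each integer $q\ge4$ and infinitely many $d$, we construct $\mu$, $\Sigma$, $\mathcal I$, an action set $\mathcal A_0$ and $q$ random *planted* actions. Adding these to $\mathcal A_0$ gives $\mathcal A_1$. The construction has two properties.

- **(P1)** $T^*(\mathcal A_0)\ge T_0$ and $T^*(\mathcal A_1)\le T_1$. Here $T_0$ and $T_1$ depend only on $q$ and $\kappa$, and $T_0/T_1\to\alpha$ as $q\to\infty$.
- **(P2)** For any fixed cost vector, the probability that some planted action strictly beats all of $\mathcal A_0$ is at most $qe^{-c'd}$, where $c'=c'(q)>0$.

**These properties suffice** Fix an oracle for $\mathcal A_0$. Let the oracle for $\mathcal A_1$ give the same reply unless a planted action is strictly better. Run the strategy on both action sets, with the same rewards and internal randomness.

Take $t$ as in Lemma 7. The run on $\mathcal A_0$ is independent of the planted actions, and it makes at most $(t+1)e^{cd}$ calls up to time $t$. The two runs agree until a reply differs. By (P2) and Lemma 7, the sample complexity on $\mathcal A_1$, averaged over the planted actions, is at least

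$$\big(1-(t+1)qe^{(c-c')d}\big)(1-2\zeta)T_0L.$$

Choose $\zeta=\epsilon/8$, then $q$ large, then $c\le\min\{c'/3,\zeta/2\}$, and finally $d$ large. The display is then at least $(1-\epsilon)\alpha T_1L$.

Since $V_A\preceq\Sigma^{-1}$, we also have $T^*\ge2c_{I^*J}^\top\Sigma c_{I^*J}/\Delta_J^2$. This equals $4$ in the first construction below and $2\kappa/q$ in the second. Decreasing $c$ if needed gives $c\le T^*\le1/c$.

**Best-arm identification** Use the paired instance, with $d=2qk+1$. Let $\mathcal A_0$ consist of all sets with at most $k$ targets and at most $2k/q$ pairs. Split the targets uniformly at random into $q$ blocks of size $k$. For each block $S$, plant $\{0\}\cup S\cup S'$, where $S'$ is the set of controls of $S$.

Lemma 8(a) gives $T_0=2q/(1+2\alpha/q)$. On $\mathcal A_1$, give weight $q^{-1/2}$ to the action made of arm $0$ and all controls, and share the rest equally among the planted actions. Lemma 8(b) gives

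$$T_1=\frac{2q}{\alpha(1-q^{-1/2})}+4\sqrt q.$$

This proves (P1).

Given a cost vector, let $R$ be the $k$ targets whose controls have the largest costs. The set $\{0\}\cup S\cup R'$ is at least as good as $\{0\}\cup S\cup S'$. It belongs to $\mathcal A_0$ unless $|S\cap R|>2k/q$. This intersection has mean $k/q$, so the exception has probability at most $e^{-2k/q^2}$. This proves (P2).

**Two answers** For an integer $s$, put $k=qs$ and $m=qk$. Arrange $d=mq$ arms in $m$ rows and $q$ columns. The columns are independent, each with covariance $\mathrm{Id}+\frac{\kappa-1}m\mathbf 1\mathbf 1^\top$, so the condition number is $\kappa$. Let $\mathcal I=\{\emptyset,[d]\}$ and $\mu=\mathbf 1/\sqrt m$. The gap is $q\sqrt m$.

Let $\mathcal A_0$ consist of all sets contained in the union of one column and $s$ rows. Split the rows uniformly at random into $q$ blocks of size $k$, and plant the union of the rows of each block.

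The matrix $V_A$ is monotone in $A$. A full column contributes $m/\kappa$ to $\mathbf 1^\top V_A\mathbf 1$. Any $s$ arms of another column contribute at most $s$, because $\Sigma\succeq\mathrm{Id}$. Hence $\mu^\top V_A\mu\le1/\kappa+1/q$ on $\mathcal A_0$. Taking $x$ proportional to $\mu$ in (1) gives $T_0=2/(1/\kappa+1/q)$.

Each planted action $P_i$ has $\mathbf 1_{P_i}^\top\Sigma\mathbf 1_{P_i}=\sigma^2:=m(1+(\kappa-1)/q)$. For $w$ uniform on the planted actions, Cauchy–Schwarz gives

$$\langle\mathbf 1,x\rangle^2\le q\sum_i\langle\mathbf 1_{P_i},x\rangle^2\le q^2\sigma^2\,x^\top V_wx.$$

So we may take $T_1=2(1+(\kappa-1)/q)$. This proves (P1).

Since $\mathcal A_0$ is closed under taking subsets, it suffices to prove (P2) for nonnegative costs. Let $u_i$ be the total cost of row $i$, and let $h$ be the $s$-th largest of these totals. Put $\bar u_i=\min\{u_i,h\}$ and $E=\sum_i(u_i-h)_+$.

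Consider the action formed by the $s$ best rows and the column that is best on the remaining rows. Its value is at least

$$E+\frac1q\sum_i\bar u_i+sh\Big(1-\frac1q\Big).$$

A planted block $S$ has value at most $E+\sum_{i\in S}\bar u_i$. For it to win strictly, we need $h>0$, and $\sum_{i\in S}\bar u_i$ must exceed its mean by $sh/2$. This has probability at most $e^{-s/(2q)}$. Since $d=q^3s$, property (P2) follows. ∎

### F.3 Proof of Theorem 5

We use two known results.

- There is $\epsilon_0>0$ such that it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least an $\epsilon_0$ fraction of the edges monochromatic (Petrank, 1994).
- If a two-prover one-round game has value at most $1-\epsilon_0/2$ and answer sets of size at most six, then its $r$-fold parallel repetition has value at most $2^{-c_0r}$, where $c_0=c_0(\epsilon_0)>0$ (Raz, 1998).

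**The game** Given a graph without isolated vertices, draw a uniform edge and a uniform endpoint of it. One prover gives one of the six proper colorings of the edge. The other gives a color for the endpoint. They win if their answers agree. On a no-instance, the value is at most $1-\epsilon_0/2$.

Repeat this game $r$ times, for a constant $r$. This gives $k$ equally likely constraints $f=(u,v)$. The left question $u$ has $q=6^r$ labels and the right question $v$ has $3^r$ labels. A surjective map $\pi_f$ sends each left label to the right label that agrees with it.

**The network** Use the paired instance, with one target $(f,\sigma)$ for each constraint $f$ and each label $\sigma$ of its left question. Connect in series the edge $0$ and one gadget per question. A gadget consists of parallel paths, one per label:

- the path for label $\sigma$ of a left question $u$ consists of the targets $(f,\sigma)$ with $f$ incident to $u$;
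- the path for label $\chi$ of a right question $v$ consists of the controls $(f,\sigma)'$ with $f$ incident to $v$ and $\pi_f(\sigma)=\chi$.

Each arm appears exactly once, and the network has polynomial size. Its source–sink paths correspond to labelings. Every such path contains $k$ targets, and it contains one pair for each satisfied constraint.

On a no-instance, Lemma 8(a) gives $T^*\ge T_0:=2\cdot6^r/(1+2^{-c_0r}\alpha)$.

On a yes-instance, take a proper coloring and permute the three colors uniformly and independently in each of the $r$ coordinates. The resulting random labeling satisfies every constraint, and the label of each question is uniform. Lemma 8(b) gives $T^*\le T_1:=2(6^r/\alpha+2\cdot3^r)$.

**The reduction** Since $T_0/T_1\to\alpha>\alpha'$, we can fix $r$ and $\zeta>0$ with $\alpha'T_1\le(1-5\zeta)T_0$. Suppose a strategy as in the theorem exists. Choose $L\ge2/\zeta$, polynomial in $d$, such that $\operatorname{poly}(d)L^\beta\le\zeta T_0L$. Put $t=\lceil T_0L/\zeta\rceil$.

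On a yes-instance, $\mathbb E[\tau\wedge t]\le(1-4\zeta)T_0L$. On a no-instance, Lemma 7 gives $\mathbb E[\tau\wedge t]\ge(1-2\zeta)T_0L$. The difference is a constant fraction of $t$, so a constant number of independent simulations separates the two cases with probability at least $0.9$.

Each simulation takes polynomial time and reads polynomially many bits of the Gaussian rewards. These bits can be sampled in polynomial time with exponentially small total variation error. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
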